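# Gradient Descent Converges Doubly Exponentially Fast for Logistic Regression, and No Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

On data separable with margin $\gamma$, gradient descent (GD) with risk-adaptive stepsizes can attain any prescribed linear rate, but each faster rate needs a new run with a larger base stepsize. We ask how fast the risk can tend to zero along *one* run. For small $\gamma$, the worst-case answer is $\exp(-\exp(\Theta(\gamma^2t)))$. The last iterate attains this rate under a simple scheduler that knows neither the margin, the sample size, nor the horizon. Conversely, for every $\gamma<1/\sqrt2$ and $q>1/(1-2\gamma^2)$, we construct a distribution on which every stepsize sequence, even one chosen with full knowledge of the data, has risk above $\exp(-q^t)$ infinitely often. The threshold $1/\sqrt2$ is sharp. The upper bound extends to general losses and, with a data-dependent exponent, to two-layer networks.

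## 1. Introduction

We study how much speed *gradient descent* (GD) can gain from its stepsizes alone. For a risk $\mathcal L$, the iteration is

$$w_0=0,\qquad w_{t+1}=w_t-\eta_t\nabla\mathcal L(w_t).\tag{GD}$$

For classification on separable data, it pays to take steps so long that the risk oscillates (Wu et al., 2024). Zhang et al. (2025a) combined this idea with adaptivity. Under the exponential loss, their stepsize $\eta_t=\eta/\mathcal L(w_t)$ gives the averaged iterate a risk of $\exp(-\Omega(\gamma^2\eta t))$ after a burn-in, for every $\eta>0$. In this sense GD converges *arbitrarily fast*.

However, $\eta$ is fixed before the run starts, and each individual run converges only linearly. This suggests a question:

> *Can a single run of GD drive the risk to zero faster than any prescribed sequence? If not, what is its speed limit?*

The question is specific to GD. A method that may rescale its iterate has no speed limit once it has found a separator with positive margin. GD can enlarge its iterate only by moving along gradients, and a long move can destroy the separation.

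**Our results.** We absorb labels into features and consider

$$\mathcal L(w):=\mathbb E\,\ell(\langle x,w\rangle),\qquad \ell(z)=e^{-z}\quad\text{or}\quad\ell(z)=\ln(1+e^{-z}).\tag{1}$$

**Assumption 1.1** (Linear separability). The random vector $x$ lies in $\mathbb R^d$ or in a separable Hilbert space. For some unit vector $w^*$ and some $\gamma>0$, almost surely $\|x\|\le1$ and $\langle x,w^*\rangle\ge\gamma$.

A *dataset* is the case where $x$ is uniform on $n$ points. We say that a run *attains order* $q>1$ if $\mathcal L(w_t)\le\exp(-q^t)$ for all large $t$. Let $q^*(\gamma)$ be the supremum of the orders that suitable stepsizes attain on every distribution with margin $\gamma$. We prove that

$$\boxed{\ (e/2)^{\gamma^2}\ \le\ q^*(\gamma)\ \le\ \frac1{1-2\gamma^2}\ }\qquad\text{for }\gamma<1/\sqrt2,$$

while $q^*(\gamma)=\infty$ for $\gamma>1/\sqrt2$. So GD can converge superlinearly, and its optimal order is $1+\Theta(\gamma^2)$ as $\gamma\to0$.

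**A doubly exponential rate.** One extra factor of $\ln(1/\mathcal L)$ in the stepsize gives the left inequality. The risk need not be monotone, but a weighted integral of squared distances to all its sublevel sets contracts at every step.

**Lower bounds.** The right inequality holds for all real stepsizes, so it covers line searches and stepsizes computed from the data. We also obtain speed limits for finite datasets and for the averaged iterate.

**Networks and general losses.** A different argument gives doubly exponential convergence of the last iterate for two-layer leaky ReLU networks. For linear models, our bound extends to a broad class of losses.

**Notation.** We write $z_+=\max\{z,0\}$, $\bar w_t=\frac1t\sum_{k<t}w_k$, and

$$G(w):=\mathbb E|\ell'(\langle x,w\rangle)|,\qquad g(w):=-\nabla\mathcal L(w)/G(w).$$

The vector $g(w)$ is a weighted mean of $x$, so $\|g(w)\|\le1$. Both losses are convex and satisfy

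$$0<-\ell'(z)\le\ell(z)\le e^{-z}\ \ (z\in\mathbb R),\qquad -\ell'(z)\ge e^{-z}/2\ \ (z\ge0).\tag{2}$$

The letters $c,C$ denote positive constants that do not depend on $t$ and may change between lines.

## 2. Logistic Regression

**Adaptive stepsizes.** For a parameter $\eta>0$, we use

$$\eta_t:=\frac{m(w_t)}{2G(w_t)},\qquad m(w):=\eta+\ln\frac1{\mathcal L(w)}.\tag{3}$$

Under the exponential loss $G=\mathcal L$, so (3) depends only on the current risk. Under the logistic loss, normalizing by $G$ follows Tyurin (2025). The function $m$ is 1-Lipschitz and the step has length at most $m(w_t)/2$. Thus a step can lose at most half of the current value of $m$.

**Prior analyses.** Our point of comparison is the following result.

**Proposition 2.1** (Zhang et al., 2025a, Theorem 2.2). *For a dataset satisfying Assumption 1.1 and the exponential loss, (GD) with $\eta_t=\eta/\mathcal L(w_t)$ has $\mathcal L(\bar w_t)\le\exp(-\gamma^2\eta t/8)$ for all $t\ge\sqrt2/\gamma^2$.*

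That scheduler keeps $\|w_t\|\le\eta t$, so its risk is at least $e^{-\eta t}$.

**An improved convergence rate.**

**Theorem 2.2** (A doubly exponential rate). *Under Assumption 1.1, for either loss, every $\eta>0$ and every $t\ge1$, (GD) with stepsizes (3) satisfies*

$$\mathcal L(w_t)\le\exp\Big(-\eta\big[\gamma^4e^{\gamma^2t/11}-1\big]\Big),\qquad \min_{k<t}\mathcal L(w_k)\le\exp\Big(-\eta\big[(\gamma^2t/12)^2-1\big]\Big).$$

*Moreover, the run attains every order $q<(e/2)^{\gamma^2}$.*

The second bound retains the phenomenon of Proposition 2.1: a large $\eta$ gives an arbitrarily small risk within $O(1/\gamma^2)$ steps. The first bound shows that tuning $\eta$ is hardly needed. With $\eta=1$, simultaneously for all $\varepsilon\in(0,1)$, the risk is at most $\varepsilon$ at every step

$$t\ge\frac{11}{\gamma^2}\Big(\ln\ln\frac e\varepsilon+4\ln\frac1\gamma\Big).$$

For the logistic loss on a dataset, $G$ may be replaced by $\mathcal L$ in (3). This delays the first bound by a number of steps depending only on $(n,\gamma,\eta)$; see Appendix A.

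*Proof of Theorem 2.2.* Let $d_a(w)$ be the distance from $w$ to the closed convex set $\{u:m(u)\ge a\}$. We use three facts, proved in Appendix A.

**Lemma 2.3.**

(a) *The function $m$ is 1-Lipschitz.*

(b) *If $m(u)\ge m(w)$, then $\langle g(w),u-w\rangle\ge m(u)-m(w)$.*

(c) *We have $m(0)\ge\eta$ and $d_a(0)\le(a-\eta)_+/\gamma$.*

Fix $p\in(0,1)$. For $b\ge0$, define

$$\Phi_b(w):=\int_b^\infty\frac{d_a(w)^2}{a^{3+p}}\,da,\qquad C_p:=\frac2{p(p+1)(p+2)},\qquad k_p:=1+p-2^p>0.$$

By (c), $\Phi_b(w)$ is finite whenever $m(w)>0$. For $b>0$, direct integration gives

$$\int_0^\infty\frac{(a-b)_+^2}{a^{3+p}}\,da=C_pb^{-p},\qquad\int_0^\infty\frac{(a-b)_+}{a^{3+p}}\,da=\frac p2C_pb^{-1-p}.\tag{4}$$

**Lemma 2.4.** *Let $m:=m(w)>0$, $\rho\in[0,1]$, $s:=\rho m/2$ and $w^+:=w+sg(w)$. Then $m(w^+)\ge m/2$, $\Phi_b(w^+)\le\Phi_b(w)$ for every $b\ge0$, and*

$$\Phi_0(w^+)\le\Phi_0(w)-\rho k_pC_pm^{-p}.$$

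*Proof.* The first claim follows from (a). For $a\ge m$, let $u$ be the projection of $w$ onto the set of level $a$. By (b),

$$d_a(w^+)^2\le\|w+sg(w)-u\|^2\le d_a(w)^2-2s(a-m)+s^2.$$

For $a<m$, that set contains the ball of radius $m-a$ around $w$, by (a). Hence $d_a(w)=0$ and $d_a(w^+)\le(a-m+s)_+$. In both cases,

$$d_a(w)^2-d_a(w^+)^2\ge D(a):=4s(a-m)_++(a-m)_+^2-(a-m+s)_+^2.$$

By (4),

$$\int_0^\infty\frac{D(a)}{a^{3+p}}\,da=C_pm^{-p}\big[1+p\rho-(1-\rho/2)^{-p}\big]\ge\rho k_pC_pm^{-p},$$

because the bracket is concave in $\rho$, vanishes at $0$, and equals $k_p$ at $1$. Finally, $D\le0$ to the left of $m+s/2$ and $D\ge0$ to its right. So the integral over every half-line $[b,\infty)$ is also nonnegative. □

Write $m_t=m(w_t)$, which is positive by induction. The integrand of $\Phi_0(w_t)$ vanishes for $a\le m_t$. Monotonicity of $\Phi_b$ along the run, applied with $b=m_t$, therefore gives

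$$\Phi_0(w_t)=\Phi_{m_t}(w_t)\le\Phi_{m_t}(0)\le\frac{m_t^{-p}}{p\gamma^2}.$$

Substituting this into Lemma 2.4 with $\rho=1$ yields the contraction

$$\Phi_0(w_{t+1})\le(1-pk_pC_p\gamma^2)\,\Phi_0(w_t).$$

By (a), $d_a(w_t)\ge(a-m_t)_+$, so $\Phi_0(w_t)\ge C_pm_t^{-p}$. By (c), $\Phi_0(0)\le C_p\eta^{-p}/\gamma^2$. Hence

$$m_t\ge\eta\,\gamma^{2/p}\exp(k_pC_p\gamma^2t).\tag{5}$$

At $p=1/2$ we have $k_pC_p=\frac{16}{15}(\frac32-\sqrt2)>\frac1{11}$, which proves the first bound. As $p\to0$ we have $k_pC_p\to1-\ln2$, which proves the claim on the order.

Telescoping Lemma 2.4 gives $k_p\sum_{k<t}m_k^{-p}\le\eta^{-p}/\gamma^2$. Since $k_{1/2}>1/12$, the second bound follows. □

## 3. Lower Bounds

**A lower bound for arbitrary stepsizes.** If $\gamma>1/\sqrt2$, any two data points have inner product at least $2\gamma^2-1>0$. The stepsizes $\eta_t=s_t/G(w_t)$ then give

$$\mathcal L(w_t)\le\exp\Big(-(2\gamma^2-1)\sum_{k<t}s_k\Big)$$

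for any $s_k>0$, so every rate is attainable. Below this threshold there is a speed limit.

**Theorem 3.1** (A speed limit for GD). *Let $0<\gamma<1/\sqrt2$ and $q>1/(1-2\gamma^2)$. There is a distribution satisfying Assumption 1.1 such that, for either loss and every real sequence $(\eta_t)$, (GD) has*

$$\mathcal L(w_t)>\exp(-q^t)\quad\text{for infinitely many }t.$$

The proof is in Appendix B. Its idea is as follows. An iterate of very small risk must lie in a cone of aperture about $\gamma$ around $w^*$. A step nearly orthogonal to $w^*$ that stays in this cone enlarges the iterate by a factor of at most about $1+2\gamma^2$.

The difficulty is that well-chosen stepsizes could steer GD to a point whose negative gradient lies inside the cone, and from there any step length is safe. Our distribution has two components that prevent this. The first keeps the negative gradient outside the cone at every reachable point of small risk, so each step gains only a bounded factor. The second allows unusually long steps only from points very near the axis, and makes returning there slow.

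**Finite datasets.** The hard distribution is infinite-dimensional, but it also limits guarantees that are uniform over finite datasets, such as Proposition 2.1 and Theorem 2.2.

**Corollary 3.2.** *Let $\gamma,q$ be as in Theorem 3.1. For each $t$, let $\eta_t$ be a continuous function of $(\mathcal L(w_k),G(w_k),\|\nabla\mathcal L(w_k)\|)_{k\le t}$. Then, for infinitely many $t$, some finite dataset satisfying Assumption 1.1 has $\mathcal L(w_t)>\exp(-q^t)$.*

**A lower bound for the averaged iterate.** Under the exponential loss $m$ is concave, so the scheduler (3) gives $m(\bar w_t)\ge m_{t-1}/t$. The averaged iterate therefore also converges doubly exponentially. Averaging does not remove the speed limit.

**Theorem 3.3.** *Consider the exponential loss and $0<\gamma<1/\sqrt2$. There are $\bar q<\infty$ and a distribution satisfying Assumption 1.1 such that every positive stepsize sequence has $\mathcal L(\bar w_t)>\exp(-\bar q^{\,t})$ for infinitely many $t$.*

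## 4. Two-Layer Networks

We now restore the labels. Let $(x_i,y_i)_{i\le n}\subset\mathbb R^d\times\{\pm1\}$ satisfy $\|x_i\|\le1$ and $y_i\langle x_i,w^*\rangle\ge\gamma$. As in Zhang et al. (2025a), let

$$z_i(w):=\frac{y_i}N\sum_{j=1}^Na_j\sigma(\langle x_i,w^{(j)}\rangle),\qquad\sigma(z):=\max\{z,\alpha z\},$$

with fixed $a_j\in\{\pm1\}$, $\alpha\in(0,1)$ and $\sigma'(0):=1$. Define $\mathcal L$, $G$ and $g$ with $z_i(w)$ in place of $\langle x_i,w\rangle$. We use

$$\eta_t:=s_t/G(w_t),\qquad s_t:=\tfrac12\big(\eta+[\ln(1/\mathcal L(w_t))]_+\big),\tag{6}$$

which agrees with (3) whenever the risk is at most one.

**Theorem 4.1** (A doubly exponential rate for networks). *For either loss, every width $N$ and every $\eta>0$, (GD) with stepsizes (6) attains some order $q>1$.*

Theorem 4.1 of Zhang et al. (2025a) gives a linear rate for the best iterate. Ours concerns the last iterate, although our $q$ depends on the dataset, the network and $\eta$. Sublevel sets are no longer convex, so we use a different invariant.

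*Proof of Theorem 4.1.* Each $z_i$ is 1-Lipschitz. Its gradient $b_i(w)$ belongs to a fixed finite subset $\mathcal B$ of the unit ball, and $z_i(w)=\langle b_i(w),w\rangle$. Every such gradient has inner product at least $\alpha\gamma/\sqrt N$ with the unit vector $(a_jw^*)_j/\sqrt N$.

Let $\mu_t:=\min_iz_i(w_t)$. The update is $w_{t+1}=w_t+s_tg_t$, where $g_t=\sum_i\nu_ib_i(w_t)$ for a probability vector $\nu$. By (2), $\nu_i\le2\exp((\mu_t)_+-z_i(w_t))$. Also $\ell(\mu_t)/n\le\mathcal L(w_t)\le\ell(\mu_t)$. These imply

$$\mu_t\le\langle g_t,w_t\rangle\le(\mu_t)_++n,\qquad \frac{\eta+(\mu_t)_+}2\le s_t\le\frac{(\mu_t)_+}2+C.\tag{7}$$

*Step 1: reaching a large margin.* We use the perceptron argument (Novikoff, 1962). By (7), $\|w_{t+1}\|^2\le\|w_t\|^2+Cs_t^2$. With $S_t:=\sum_{k<t}s_k$, it follows that

$$\alpha^2\gamma^2S_t^2/N\le\|w_t\|^2\le CS_t\max_{k<t}s_k.$$

The maximizing index $\tau$ has $s_\tau\ge cS_t\ge c\|w_\tau\|$, and $S_t\to\infty$. By (7), there is $c_0\in(0,1/2]$ such that $\mu_\tau\ge c_0\|w_\tau\|$ at times $\tau$ where $\mu_\tau$, and hence $\|w_\tau\|$, is arbitrarily large.

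*Step 2: keeping the margin.* Let $\mathcal E$ be the finite family of subspaces spanned by subsets of $\mathcal B$, and let $P_E$ denote orthogonal projection. By finiteness, there is $K\ge1$ such that

$$\|P_{E+F}w\|\le K(\|P_Ew\|+\|P_Fw\|),\qquad\|P_{\operatorname{span}\mathcal B'}w\|\le K\max_{b\in\mathcal B'}|\langle b,w\rangle|$$

for all $w$, all $E,F\in\mathcal E$ and all nonempty $\mathcal B'\subset\mathcal B$. When $\mu_t>0$, put $F_t:=\operatorname{span}\{b_i(w_t):z_i(w_t)\le2\mu_t\}$. Then

$$\mu_t\le\|P_{F_t}w_t\|\le2K\mu_t.\tag{8}$$

Let $\delta_k:=c_0(20K^2)^{k-Nd}$ and $\delta:=\delta_0/(2K)$. Take $\tau$ from Step 1 with $\|w_\tau\|$ so large that $\mu_t\ge\delta\|w_\tau\|$ implies both $s_t\le2\mu_t/3$ and $2ne^{-\mu_t}\le\delta/2$. We claim that for all $t\ge\tau$ we have $\mu_t>0$, $\|w_t\|\ge\|w_\tau\|$, and

$$\|P_Ew_t\|\ge\delta_{\dim E}\|w_t\|\quad\text{for every }E\in\mathcal E\text{ containing }F_t.\tag{9}$$

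At $t=\tau$ this follows from (8). Suppose it holds at $t$. Taking $E=F_t$ gives $\mu_t\ge\delta\|w_t\|$. The choice of $\tau$ then gives $\mu_{t+1}\ge\mu_t/3>0$ and $\operatorname{dist}(g_t,F_t)\le2ne^{-\mu_t}\le\delta/2$. By (7) and $s_t\le\mu_t\le\|w_t\|$,

$$\|w_t\|+\delta s_t\le\|w_{t+1}\|\le2\|w_t\|.\tag{10}$$

Let $E\in\mathcal E$ contain $F_{t+1}$, and let $k=\dim E$. If $E$ also contains $F_t$, then (9), (10) and $\delta_k\le1/2$ give

$$\operatorname{dist}(w_{t+1},E)\le\sqrt{1-\delta_k^2}\,\|w_t\|+\delta s_t/2\le\sqrt{1-\delta_k^2}\,\|w_{t+1}\|.$$

Otherwise $\dim(E+F_t)>k$. Since $\mu_t\le3\mu_{t+1}\le3\|P_Ew_{t+1}\|$, we get

$$\delta_{k+1}\|w_t\|\le\|P_{E+F_t}w_t\|\le K\big(\|P_Ew_{t+1}\|+\mu_t+2K\mu_t\big)\le10K^2\|P_Ew_{t+1}\|.$$

Together with (10), either case gives (9) at $t+1$. This proves the claim.

Thus $\mu_t\ge\delta\|w_t\|$ for all $t\ge\tau$. By (7) and (10), $\|w_{t+1}\|\ge(1+\delta^2/2)\|w_t\|$. The theorem follows from $\mathcal L(w_t)\le e^{-\mu_t}$. □

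## 5. General Losses

We return to linear models on a dataset.

**Assumption 5.1** (Loss conditions). The loss $\ell$ is positive, convex and continuously differentiable, with $\ell'<0$. The map $z\mapsto\ell^{-1}(\frac1n\sum_i\ell(z_i))$ is $C_\ell$-Lipschitz in the maximum norm.

These are parts A and C of Assumption 5.1 in Zhang et al. (2025a). We do not need their part B, the convexity of the transformed objective.

**Theorem 5.2.** *Under Assumptions 1.1 and 5.1, run (3) with $m(w):=\eta+\ell^{-1}(\mathcal L(w))/C_\ell$, and let $\tilde\gamma:=\gamma/C_\ell$. Then, for every $\eta>0$ and $t\ge0$,*

$$\mathcal L(w_t)\le\ell\Big(C_\ell\,\eta\big[\tilde\gamma^4e^{\tilde\gamma^2t/11}-1\big]\Big).$$

*Proof.* Lowering every margin by at most $a$ lowers $m$ by at most $a$. Also $m(rw^*)\ge\eta+\tilde\gamma r$ for $r\ge0$. So the proof of Lemma 2.3 applies with $\tilde\gamma$ in place of $\gamma$, and (5) follows as before. □

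## 6. Related Works

**Rates along one run.** Risk-normalized stepsizes were analyzed by Nacson et al. (2019), and Ji and Telgarsky (2021) obtained a linear rate with them. Zhang et al. (2025a,b), the closest works, removed the restriction on the base stepsize. Kale et al. (2026) obtained $\exp(-\Omega(t^{1/3}))$ with predetermined stepsizes. Beyond GD, momentum gives $\exp(-\Omega(\gamma^2t^2))$ (Ji et al., 2021). Wang et al. (2024) obtain geometric norm growth, and fast margin maximization, by explicitly rescaling the iterate. We know of no earlier doubly exponential rate for the last iterate of GD itself, nor of a speed limit valid for all stepsizes.

**Stepsizes tuned to a target.** Wu et al. (2024) accelerate GD by matching a constant stepsize to the horizon. Crawshaw and Liu (2026) and Musat and Boumal (2026) reach any given accuracy in a bounded number of steps by matching the stepsize to that accuracy. These results use a different run for each target, so they are consistent with Theorem 3.1.

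**Techniques.** Lemma 2.3(b) adapts the geometric argument behind normalized gradient methods for quasiconvex functions (Nesterov, 1984). Last-iterate analyses of subgradient methods also use many comparators at once (Shamir and Zhang, 2013; Zamani and Glineur, 2023). They index comparators by time, whereas we index them by level. The operator $B$ and its geometric solution in Appendix B adapt the classical chain construction for strongly convex quadratics (Nesterov, 2018).

## 7. Conclusion

In the worst case, one run of GD can converge arbitrarily fast when $\gamma>1/\sqrt2$, and cannot when $\gamma<1/\sqrt2$. For small margins its optimal order is $1+\Theta(\gamma^2)$, and a scheduler with no knowledge of the problem attains an order of this form. We leave open the constant in front of $\gamma^2$, which lies between $1-\ln2$ and $2$, the optimal order for networks, and the speed limit on a single fixed finite dataset.

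## A. Omitted Proofs for Section 2

*Proof of Lemma 2.3.* By (2), $\ell(z-a)\le e^a\ell(z)$ for $a\ge0$. So lowering every margin by at most $a$ lowers $m$ by at most $a$. This gives (a).

For (b), take $a=m(u)-m(w)\ge0$. The same observation, followed by convexity of $\ell$, gives

$$\mathcal L(w)\ge\mathbb E\,\ell(\langle x,u\rangle-a)\ge\mathcal L(w)-G(w)\big(\langle g(w),u-w\rangle-a\big).$$

For (c), note that $m(rw^*)\ge\eta+\gamma r$ for all $r\ge0$. □

**Normalizing by the risk.** Consider the logistic loss on $n$ points, with $\mathcal L$ in place of $G$ in (3). Step $k$ is then the step of Lemma 2.4 with $\rho_k=G(w_k)/\mathcal L(w_k)\le1$. Hence (5) holds with $\sum_{k<t}\rho_k$ in place of $t$.

Since $|\ell'|=1-e^{-\ell}\ge\ell/(1+\ell)$ and $m_k>0$, we have

$$\rho_k\ge\frac1{1+n\mathcal L(w_k)}\ge\frac1{1+ne^\eta}.$$

The last bound and (5) show that $t_0:=n\sum_k\mathcal L(w_k)$ is bounded in terms of $(n,\gamma,\eta)$. The middle bound then gives $\sum_{k<t}\rho_k\ge t-t_0$.

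## B. Omitted Proofs for Section 3

### B.1. The Hard Distribution

**Parameters.** Choose $Q$ with $1/(1-2\gamma^2)<Q<q$, and $\beta\in(0,1)$ with $q^\beta>Q$. Then

$$\theta:=\frac{Q-1}{Q+1}>\frac{\gamma^2}{1-\gamma^2}.$$

For $\delta>0$, put $r:=\sqrt{1-(\gamma+\delta)^2}$ and $a:=(1-2\delta)r$. Fix $\delta$ so small that $a>0$ and

$$\lambda:=\gamma(\gamma+\delta)/a^2<\theta.$$

**Operators.** Let $\mathbb H$ have orthonormal basis $e_1,e_2,\dots$. Let $V_t:=\operatorname{span}\{e_1,\dots,e_t\}$, with $V_0=\{0\}$, and let $S$ be the shift $Se_j=e_{j+1}$. Define

$$A:=r\big((1-\delta)I+\delta S\big),\qquad B:=\frac a{Q+1}(QI-S).$$

Both are invertible by the Neumann series, and

$$\theta a\|v\|\le\|Bv\|\le a\|v\|\le\|Av\|\le r\|v\|,\qquad b:=B^{-1}e_1=\frac{Q+1}a\sum_{j\ge1}Q^{-j}e_j.\tag{11}$$

**Data.** Draw three independent objects:

- a vector $\xi$, obtained by choosing $k\ge1$ with probability $2^{-k}$ and then a uniform point of the unit ball of $V_k$;
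- a positive stable variable $H$, with $\mathbb Ee^{-hH}=e^{-h^\beta}$ for $h\ge0$ (Feller, 1971, §XIII.6);
- a fair coin, which sets $(M,R):=(A,\,1+\|b\|)$ or $(M,R):=(B,\,1-\xi_1)$.

The data point is

$$x:=(\gamma+\tau,\ M^\top\xi)\in\mathbb R\times\mathbb H,\qquad\tau:=\min\{\delta,R^{1/\beta}H\}.$$

Assumption 1.1 holds with $w^*=(1,0)$. We write $w=(h,v)$ and $g(w)=(g^h,g^v)$. Then $\gamma\le g^h\le\gamma+\delta$. Since $\|BA^{-1}\|\le1$, we can also write $g^v=A^\top\zeta$ with $\|\zeta\|\le1$.

**Three estimates.** Let $\varepsilon=\varepsilon_t:=e^{-\sqrt t}$. For a unit vector $f\in V_{t+1}$, the ball of radius $\varepsilon/2$ in $V_{t+1}$ centered at $(1-\varepsilon/2)f$ lies in the unit ball. Comparing volumes gives, for every $f\in V_{t+1}$,

$$\mathbb P\big(\langle\xi,f\rangle\ge(1-\varepsilon)\|f\|\big)\ge(\varepsilon/4)^{t+1}=e^{-O(t^{3/2})}.\tag{12}$$

Since $R$ is bounded and $\beta<1$, for all large $h$ we have

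$$e^{-Rh^\beta}\le\mathbb E[e^{-h\tau}\mid\xi,M]\le e^{-Rh^\beta}+e^{-\delta h}\le2e^{-Rh^\beta}.\tag{13}$$

Given $M=A$, the value $R$ is constant, $\tau$ is independent of $\xi$, and $e^{-Rh^\beta}\le\mathbb P(\tau\le\varepsilon\mid M=A)+e^{-\varepsilon h}$. Taking $h=(2R/\varepsilon)^{1/(1-\beta)}$, so that $\varepsilon h=2Rh^\beta$, gives

$$\mathbb P(\tau\le\varepsilon\mid M=A)\ge\exp\big(-e^{O(\sqrt t)}\big).\tag{14}$$

### B.2. Gradients at Reachable Points

**Lemma B.1.** *For every stepsize sequence, $w_t\in\mathbb R\times V_t$.*

*Proof.* If $v\in V_t$, then $Mv\in V_{t+1}$. For $j>t+1$, flipping the sign of $\xi_j$ preserves the law of $\xi$ and the value of $\langle x,w\rangle$. Hence $\mathbb E[\ell'(\langle x,w\rangle)\xi\mid M]\in V_{t+1}$. As $M^\top V_{t+1}\subset V_{t+1}$, we get $g^v\in V_{t+1}$. Induct on $t$. □

Call $w=(h,v)$ *aligned at time $t$* if $\|v\|<\sqrt{\varepsilon_t}\,h$. All asymptotic notation below refers to $t\to\infty$ and is uniform in $w$.

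**Lemma B.2.** *Let $t$ be large, $w=(h,v)\in\mathbb R\times V_t$, and $\mathcal L(w)\le\exp(-q^t)$.*

(i) *We have $h\ge cq^t$ and $\|v\|\le(\gamma/a+o(1))h$.*

(ii) *If $w$ is not aligned, then $\|g^v\|\ge a-o(1)$, and $\|v+sg^v\|\ge ct^{-2}\|v\|$ for every real $s$.*

(iii) *In all cases, $\|g^v\|\ge\theta a-o(1)$.*

*Under the exponential loss, (iii) remains true if the hypothesis on the risk is replaced by $h\ge cq^t$.*

*Proof.* (i) Consider the event that $M=A$, $\tau\le\varepsilon$ and $\langle\xi,Av\rangle\le-(1-\varepsilon)\|Av\|$. By (12) and (14), it has probability at least $\pi=\exp(-e^{O(\sqrt t)})$. On this event,

$$\langle x,w\rangle\le z:=\gamma h-\|Av\|+2\varepsilon\|w\|.$$

So $\pi\ell(z)\le\exp(-q^t)$, which forces $z>0$. Therefore $(a-2\varepsilon)\|v\|<\gamma h+2\varepsilon|h|$. This gives $h>0$ and the bound on $\|v\|$. Finally, $\mathcal L(w)\ge e^{-\|w\|}/2$ gives $\|w\|\ge q^t-1$, and hence $h\ge cq^t$.

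(ii) By (2), $G(w)\ge\pi e^{-z}/2$. Reweight the law of $x$ by $|\ell'(\langle x,w\rangle)|/G(w)$, so that its mean becomes $g(w)$. Under the new law, the event $\langle x,w\rangle>z+\varepsilon\|w\|$ has probability at most $2e^{-\varepsilon\|w\|}/\pi$. This is at most $\varepsilon$, because $\varepsilon\|w\|$ is exponentially large in $t$. Thus

$$\gamma h+\langle\zeta,Av\rangle\le\langle g(w),w\rangle\le z+2\varepsilon\|w\|=\gamma h-\|Av\|+4\varepsilon\|w\|.$$

Since $\|\zeta\|\le1$ and $w$ is not aligned,

$$\Big\|\zeta+\frac{Av}{\|Av\|}\Big\|^2\le\frac{8\varepsilon\|w\|}{\|Av\|}=O(\sqrt\varepsilon),\qquad\text{so}\qquad\Big\|g^v+\frac{A^\top Av}{\|Av\|}\Big\|=O(\varepsilon^{1/4}).\tag{15}$$

As $\|A^\top Av\|\ge\|Av\|^2/\|v\|\ge a\|Av\|$, the first claim follows.

For the second claim, let $J:=S+S^\top$. The projection of $Jv$ onto $\mathbb Rv$ is $\chi v$ with $|\chi|\le2$. Write $\chi=\omega+\bar\omega$ with $\omega\in\mathbb C$ and $|\omega|=1$. Using $S^\top S=I$,

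$$S^\top(J-\chi I)v=(I-\omega S^\top)(I-\bar\omega S^\top)v.$$

On the complexification of $V_t$, the operator $S^\top$ is a contraction with $(S^\top)^t=0$. Each factor on the right therefore has an inverse of norm at most $t$. It follows that $\operatorname{dist}(Jv,\mathbb Rv)\ge t^{-2}\|v\|$.

Now $A^\top A$ equals $r^2\delta(1-\delta)J$ plus a multiple of $I$. So (15) gives $\operatorname{dist}(g^v,\mathbb Rv)\ge ct^{-2}$. Since $\|g^v\|\le1$, the sine of the angle between $v$ and $g^v$ is at least $ct^{-2}$, which is the second claim.

(iii) By (ii), we may assume that $w$ is aligned. Then $\langle x,w\rangle\ge0$ almost surely, so $\mathcal L(w)\ge\frac12\mathbb Ee^{-\langle x,w\rangle}$. The rest of the argument uses only this inequality, $v\in V_t$, and $h\ge cq^t$. It therefore also proves the last sentence of the lemma.

Let $u:=h^\beta b$, so that $Bu=h^\beta e_1$ and $B(u-v)\in V_{t+1}$. Keep only the case $M=B$, and apply (13), (12) and (11):

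$$\mathcal L(w)\ge\tfrac14e^{-\gamma h-h^\beta}\,\mathbb Ee^{\langle\xi,B(u-v)\rangle}\ge e^{-\gamma h-h^\beta}\exp\big((1-\varepsilon)\theta a\|u-v\|-O(t^{3/2})\big).$$

For both outcomes of the coin, $Rh^\beta+\langle\xi,Mu\rangle\ge h^\beta$. By (2) and (13), $\mathcal L((h,u))\le2e^{-\gamma h-h^\beta}$.

Because $v\in V_t$, we have

$$\|u-v\|\ge\langle u,e_{t+1}\rangle\ge h^\beta Q^{-t}\ge c(q^\beta/Q)^t,$$

which dominates $t^{3/2}$. Hence $m((h,u))-m(w)\ge(\theta a-o(1))\|u-v\|>0$. By Lemma 2.3(b), the left side is at most $\|g^v\|\,\|u-v\|$. □

### B.3. Proofs of the Lower Bounds

*Proof of Theorem 3.1.* Suppose that $\mathcal L(w_t)\le\exp(-q^t)$ for all large $t$. Lemmas B.1 and B.2 then apply to $w_t=(h_t,v_t)$. The increment $w_{t+1}-w_t$ is a real multiple of $g(w_t)$, so (i) gives

$$|h_{t+1}-h_t|\,\|g_t^v\|=g_t^h\|v_{t+1}-v_t\|\le(\lambda a+o(1))(h_t+h_{t+1}).\tag{16}$$

Recall that $\lambda<\theta$. Two consequences hold for large $t$.

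- By (iii), $|h_{t+1}-h_t|\le(\lambda/\theta+o(1))(h_t+h_{t+1})$. So $h_{t+1}\le Kh_t$ for a constant $K\ge Q$.
- If $w_t$ is not aligned, (ii) gives $|h_{t+1}-h_t|\le\theta(h_t+h_{t+1})$. So $h_{t+1}\le Qh_t$.

Call step $t$ *long* if $h_{t+1}>Qh_t$. We show that long steps have density zero.

A late long step starts at an aligned point, so $\|v_t\|=o(h_{t+1})$. By (iii) and the equality in (16), it has $\|v_{t+1}-v_t\|\ge ch_{t+1}$. It therefore ends with $\|v_{t+1}\|/h_{t+1}\ge c$.

At each late time $k$ when $w_k$ is not aligned, (ii) gives

$$\frac{\|v_{k+1}\|}{h_{k+1}}\ge k^{-3}\,\frac{\|v_k\|}{h_k}.$$

If $t'>t$ is the next aligned time, it follows that $e^{-\sqrt{t'}/2}>c\,(t')^{-3(t'-t)}$. Hence $t'-t\ge c\sqrt{t'}/\ln t'$. Thus either there are finitely many long steps, or the gaps between them tend to infinity.

Consequently $h_t\le CQ^tK^{o(t)}$. This contradicts $h_t\ge cq^t$, since $q>Q$. □

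*Proof of Corollary 3.2.* Run the scheduler on the hard distribution, and fix one of the infinitely many $t$ with $\mathcal L(w_t)>\exp(-q^t)$. Now run it on $n$ independent samples.

By the strong law of large numbers, the empirical versions of $\mathcal L$, $G$ and $\nabla\mathcal L$ converge almost surely at $w_0,\dots,w_t$. They are Lipschitz on bounded sets, uniformly in $n$. By continuity of the scheduler and induction on the step, the empirical iterates and risks up to time $t$ converge to those of the population run. So some finite sample satisfies the strict inequality. It spans a finite-dimensional space in which its margin is at least $\gamma$. □

*Proof of Theorem 3.3.* Use the distribution above, for any admissible $q$. Suppose that $\mathcal L(\bar w_t)\le\exp(-\bar q^{\,t})$ for all large $t$, where $\bar q\ge q$. Write $W_t:=t\bar w_t=(Y_t,U_t)\in\mathbb R\times V_t$.

Lemma B.2(i) gives $\|U_t\|\le(\gamma/a+o(1))Y_t$ and $Y_t/t\ge cq^t$. Positive stepsizes make $h_t$ increasing, so $h_t\ge cq^t$. The last sentence of Lemma B.2 then gives $\|g_t^v\|\ge\theta a-o(1)$.

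The second difference $W_{t+2}-2W_{t+1}+W_t=w_{t+1}-w_t$ is a multiple of $g(w_t)$. As in (16),

$$Y_{t+2}-2Y_{t+1}+Y_t\le(\lambda/\theta+o(1))(Y_{t+2}+2Y_{t+1}+Y_t).$$

Hence $Y_{t+2}\le K'Y_{t+1}$ for large $t$, where $K':=5/(1-\lambda/\theta)$. On the other hand, $\|\bar w_t\|\ge\bar q^{\,t}-1$. Choosing $\bar q>\max\{q,K'\}$ gives a contradiction. □
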